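\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newenvironment{pf}{\noindent{\it Proof:} }{\hfill$\Box$\medskip}

\begin{document}
\title{The Reliability Function and Finite-Length Cost of\\ Symmetric PIR with Byzantine Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
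\maketitle

\begin{abstract}
Symmetric private information retrieval from $N$ servers, any $T$ of which may collude, has capacity $1-\frac{T+B}{N}$ under vanishing error when a Byzantine adversary overwrites $B$ answers and observes $E<N-B$ links \cite{WSS}. We treat the finite-length problem for one-round schemes in which every server returns $n\ge\log N$ bits. We allow any $E$, and we give the adversary $\Lambda$ further bits from a spy who sees all the communication. For $K\ge2$ messages of $L$ bits, the optimal error probability is zero if $L\le(N-T-2B)n$. Otherwise it equals $\min\{1,2^{\Lambda-\sigma}\}$ up to a factor depending only on $N$, where $\sigma=(N-B)n-\max\{L+Tn,En\}$. This gives the reliability function at every rate and the capacity at every leakage rate. If the adversary observes the links that it overwrites, we determine the shortest answer length for any target error $\epsilon\le1/32$ to within $O(\log N)$ bits, uniformly in all other parameters. The finite-length bounds also hold without database-privacy when $K$ is at least $512T$ times the answer length.
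\end{abstract}

\section{Introduction}
This paper concerns symmetric private information retrieval (SPIR) when some of the answers are forged. Each of $N$ servers holds the same $K$ messages. A user sends one query to each server and must recover one message from the replies. No $T$ servers may learn which message is wanted, and the user may learn nothing about the others. An adversary reads the traffic of $E$ servers and replaces $B$ answers. Wang, Sun and Skoglund \cite{WSS} showed that the cost of such an adversary depends on how much it knows and on how much error the user tolerates. They compared two extremes, zero error against an omniscient adversary and vanishing error against a partly blind one. We ask for the whole tradeoff: for a given message length, error probability and amount of adversarial knowledge, how many bits must each server send?

We begin with the known capacities, that is, the best ratios of message length to download for long messages. Without an adversary \cite{SJ,WS17a},
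$$C_{\rm TSPIR}=1-\frac TN .$$
The two privacy requirements together make any $T$ answers independent of the desired message, so these answers are lost. With $B$ forged answers and zero error, the capacity is \cite{WS17b}
$$C_0=\Big(1-\frac{T+2B}{N}\Big)^+ .$$
Here the adversary's knowledge is irrelevant, since it can guess whatever it does not see. With vanishing error and $N>T+B$, the capacity rises to \cite{WSS}
$$C_1=1-\frac{T+B}{N},$$
provided that $E+B<N$ or that low-rate secret channels are available. A forged answer then costs no more than a missing one. This result does not say how fast the error can decay, or how much of the gain survives if the adversary learns more. Its scheme for $E+B<N$ also downloads a hash of every message, so it approaches $C_1$ only when the message length is much larger than $K$.

For PIR without database-privacy, Byzantine capacities were found in \cite{BU} for one round and in \cite{YLK} for several rounds. The contrast between $2B$ and $B$ also appears when communication is measured as a function of the database size \cite{EKN}. For ordinary transmission over parallel links, limited-view capacities are studied in \cite{Zhang}. Langberg \cite{Lang} considered binary jammers with a bounded number of bits of information about the codeword. He showed that, for small leakage, each leaked bit costs at most one message bit. We know of no earlier determination of the error exponent, or of the capacity under leakage, for Byzantine SPIR.

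We now describe our result. Let messages have $L$ bits and answers have $n$ bits, and let a spy who sees every link pass $\Lambda$ bits of its choice to the adversary. Up to an additive term bounded in terms of $N$ alone, the least $n$ that permits error probability $\epsilon\le1/32$ is
\begin{equation}\label{eq:n0}
n_0=\min\left\{\frac{L}{N-T-2B},\ \max\left\{\frac{L+\kappa}{N-T-B},\ \frac{\kappa}{N-E-B}\right\}\right\},
\qquad \kappa=\Lambda+\log\frac1\epsilon .
\end{equation}
A fraction with nonpositive denominator is read as $\infty$. The additive term is $O(\log N)$ if the adversary observes the links that it overwrites, as a Byzantine server does.

Formula \eqref{eq:n0} has a simple reading. Once $B$ answers are discarded, $(N-B)n$ bits remain. The message and its privacy use $L+Tn$ of them, and the adversary can see $En$ of them. Only the larger of these two amounts is lost, and what is left is the number of bits that a forger has to guess. Knowledge and reliability enter only through $\kappa$, so leaking one bit costs as much as halving the error probability. The number of messages does not enter. The capacities $C_1$ and $C_0$ correspond to $\kappa=o(L)$ and $\kappa=\infty$.

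Several ingredients have precedents. Our basic scheme uses the polynomial queries of \cite{WS17b,WSS}, with a secret random matrix in place of the unit vectors. Secret multipliers were used for robustness in \cite{DGH} and for verification in \cite{Col}. Our second scheme borrows the idea of sparse hidden checks from robust secret sharing \cite{BPRW}, where the decoder, unlike ours, holds no secret. The converse starts from the usual two-codeword confusion argument \cite{WS17b,BU} and uses rejection sampling in the manner of \cite{HJMR}. The first of our two attacks is related to the cheating bound of \cite{OKS}.

{\it Notation: Logarithms are binary, $x^+=\max\{x,0\}$, and $[1:N]=\{1,\dots,N\}$. For a set $\cN$, $A_\cN=(A_i)_{i\in\cN}$. Matrices placed side by side and stacked are written $[\mathbf U\ \mathbf V]$ and $[\mathbf U;\mathbf V]$.}

\section{Problem Setup}
Fix integers $K\ge2$, $L\ge1$, $1\le T,B\le N$, $0\le E\le N$ and $\Lambda\ge0$. Every server stores the independent uniform $L$-bit messages $W_1,\dots,W_K$ and a common random variable $S$ that is hidden from the user. The user has private randomness $\cQ$. The messages, $S$ and $\cQ$ are independent and have finite ranges.

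To retrieve $W_k$, the user sends Server $i$ a query $Q_i^{[k]}$ determined by $k$ and $\cQ$. The server returns $A_i^{[k]}\in\{0,1\}^n$, a fixed function of $(Q_i^{[k]},W_{[1:K]},S)$. Thus there is one round, and all answers have the same fixed length. The rate is $R=L/(Nn)$, and the upload is not counted. We omit the superscript when $k$ is clear.

\emph{User-privacy} requires that, for every set $\cT$ of $T$ servers,
\begin{equation}\label{eq:up}
\text{the law of } Q_\cT^{[k]} \text{ does not depend on } k .
\end{equation}
With $W_{\bar k}$ denoting the undesired messages, \emph{database-privacy} requires
\begin{equation}\label{eq:dp}
I\big(W_{\bar k};A^{[k]}_{[1:N]},\cQ\big)=0 .
\end{equation}

The adversary consists of a \emph{jammer} and a \emph{spy}. Both know the scheme, have unlimited computing power, and share independent randomness $\gamma$. They fix sets $\cE$ and $\cB$ of at most $E$ and $B$ servers. The spy computes $Z\in\{0,1\}^\Lambda$ from $(\gamma,Q_{[1:N]},A_{[1:N]})$. The jammer replaces $A_\cB$ by any function of $(\gamma,Q_\cE,A_\cE,Z)$. The received answers are denoted by $\widetilde A_{[1:N]}$. By data processing, \eqref{eq:dp} holds for them too. We consider two models.

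\noindent{\bf General model:} The sets $\cE$ and $\cB$ are arbitrary. For $\Lambda=0$ and $E+B<N$, this is the untouched server model of \cite{WSS}. For $E=N$, the adversary is omniscient.

\noindent{\bf Read-write model:} Here $B\le E$ and $\cB\subseteq\cE$.

The user computes an estimate $\widehat W$ from $(k,\cQ,\widetilde A_{[1:N]})$. The error probability $P_e$ is the supremum of $\Pr(\widehat W\ne W_k)$ over all $k$ and all adversaries. Let $P^*(n)$ be the infimum of $P_e$ over schemes with answer length $n$. Let $n^*(\epsilon)$ be the least $n$ for which some scheme has $P_e\le\epsilon$, or $\infty$ if there is none.

\section{Main Result}
Define
\begin{equation}\label{eq:sigma}
\sigma(n)=\min\big\{(N-T-B)n-L,\ (N-E-B)n\big\}.
\end{equation}

\begin{theorem}\label{thm:error}
In either model, let $n\ge\log N$. If $L\le(N-T-2B)n$, then zero error is achievable. Otherwise,
$$2^{-9}\min\big\{1,2^{\Lambda-\sigma(n)}\big\}\ \le\ P^*(n)\ \le\ 2\binom NB\,2^{\Lambda-\sigma(n)} .$$
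\end{theorem}

\begin{theorem}\label{thm:length}
Let $0\le\epsilon\le1/32$, let $n_0$ be as in \eqref{eq:n0}, and put $v=\max\{1,N-B-\max\{T,E\}\}$. In either model,
\begin{equation}\label{eq:gen}
n_0-9\le n^*(\epsilon)\le n_0+\frac1v\log\binom NB+\log N+2 .
\end{equation}
In the read-write model, moreover,
\begin{equation}\label{eq:rw}
n^*(\epsilon)\le n_0+268\log N+7 .
\end{equation}
No bound $n_0+o(\log N)$ holds uniformly in the parameters.
\end{theorem}

The bound \eqref{eq:rw} matters near the limit of feasibility. For example, if $T=B=E$ and $N=2T+1$, it gives $n^*(\epsilon)=L+\Lambda+\log(1/\epsilon)+O(\log N)$, whereas the gap in \eqref{eq:gen} is linear in $N$. We have not optimized the constants.

\begin{theorem}\label{thm:pir}
Suppose that database-privacy is not required. Then Theorem~\ref{thm:error} still holds if $K\ge512Tn$, and \eqref{eq:gen} and \eqref{eq:rw} still hold if $K\ge512Tn_0$.
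\end{theorem}

For SPIR with long messages, Theorem~\ref{thm:error} gives the following.

\begin{corollary}\label{cor}
Fix $N,K,T,B,E$, a rate $R>0$ and a leakage rate $\lambda\ge0$. Let $L=\lceil RNn\rceil$, $\Lambda=\lfloor\lambda Nn\rfloor$ and $C_2=1-\frac{E+B}N$. In either model, $P^*(n)=0$ for large $n$ if $R\le C_0$. If $R>C_0$, the reliability function is
$$\lim_{n\to\infty}-\frac{\log P^*(n)}{Nn}=\big(\min\{C_1-R,\ C_2\}-\lambda\big)^+ .$$
The capacity under vanishing error is
$$C(\lambda)=\begin{cases}\max\{C_0,\ C_1-\lambda\},&\lambda<C_2,\\ C_0,&\lambda\ge C_2 .\end{cases}$$
\end{corollary}

Indeed, $\sigma(n)/(Nn)\to\min\{C_1-R,C_2\}$, and $\lambda\ge C_2$ implies $\Lambda\ge\sigma(n)$ for all $n$. The capacity can be discontinuous. For $(N,T,B,E)=(10,1,3,6)$, it falls linearly from $0.6$ towards $0.5$ as $\lambda$ approaches $0.1$, and then drops to $0.3$.

Section~\ref{sec:ach} proves the upper bounds and Section~\ref{sec:con} proves the lower bounds.

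\section{Achievability}\label{sec:ach}
It is enough to design schemes for $\Lambda=0$, by a quantitative form of the guessing remark in \cite{WS17b,WSS}.

\begin{lemma}\label{lem:leak}
A spy who sends $\Lambda$ bits multiplies the error probability of a scheme by at most $2^\Lambda$.
\end{lemma}
\begin{pf}
A jammer without a spy can use a uniform guess for $Z$. The guess is right with probability $2^{-\Lambda}$, conditionally on all other variables.
\end{pf}

The error bounds below hold for every fixed value of the messages and the common randomness. They therefore remain true if the jammer knows these values, as a Byzantine server would. When database-privacy is not required, the common randomness can be set to zero.

Let $\F=\F_{2^n}$, and fix distinct $\alpha_1,\dots,\alpha_N\in\F$.

\subsection{Example: $N=3$, $T=B=E=1$}
Let two messages $a,b$ lie in an $L$-dimensional $\F_2$-subspace $\cM$ of $\F$, and let $a$ be desired. The user draws $u_1,u_2,r,\zeta_1,\zeta_2,\zeta_3$ independently and uniformly from $\F$. With a uniform $S\in\F$, the queries and answers are
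\begin{align*}
Q_i&=[\,u_1+r\alpha_i,\ u_2,\ \zeta_i\,],\\
A_i&=(u_1+r\alpha_i)a+u_2b+S+\zeta_i .
\end{align*}
After the pads $\zeta_i$ are removed, the answers lie on a line with uniform intercept and slope $ra$. The user computes the slope through each pair of received answers, and outputs a $w\in\cM$ for which $rw$ is one of these slopes.

One query and the three padded answers reveal nothing about $r$. Hence the shift $z$ that the jammer causes in a slope is independent of $r$. A wrong $w$ fits that slope only if $r(w-a)=z$, which has probability $2^{-n}$. So $P_e\le3\cdot2^{\Lambda+L-n}$, and no hashes are sent.

\subsection{General parameters}
Put $l=\lceil L/n\rceil$, and identify each message, linearly, with an element of a fixed $L$-dimensional $\F_2$-subspace $\cM\subseteq\F^l$. The user assigns an independent random polynomial $f_{k',t}\in\F[x]$ to each symbol $W_{k',t}$ of the database. For $k'\ne k$, it is uniform among the polynomials of degree less than $T$. Server $i$ receives all the values $f_{k',t}(\alpha_i)$ and an independent uniform pad $\zeta_i\in\F$. The common randomness $S$ is a uniform polynomial of degree less than $T$. The answers are
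\begin{equation}\label{eq:ans}
A_i=f(\alpha_i)+\zeta_i,\qquad f=S+\sum_{k',t}W_{k',t}f_{k',t} .
\end{equation}
For $w\in\cM$, write $f_w=\sum_t w_tf_{k,t}$. The polynomials $f_{k,t}$ are chosen in one of two ways.

If $L\le(N-T-2B)n$, let $f_{k,t}$ be $x^{T+t-1}$ plus a uniform polynomial of degree less than $T$. Then $\deg f<N-2B$, so Reed--Solomon decoding corrects $B$ errors, and $W_k$ is read from the coefficients of $f$. This is the zero-error scheme of \cite{WS17b}.

In all other cases put $h=N-B$, and let $f_{k,t}$ be \emph{uniform among the polynomials of degree less than $h$}. We may assume $\sigma(n)>0$, since otherwise the upper bound in Theorem~\ref{thm:error} is trivial. Then $h>\max\{T,E\}$. Replacing $E$ by $\max\{T,E\}$ does not change $\sigma$, and enlarging $\cE$ only helps the jammer. So we assume
$$T\le E=|\cE|<h .$$

With either choice, any $T$ queries are uniform, which gives \eqref{eq:up}. Given $\cQ$ and all the messages, $f-f_{W_k}$ is a uniform polynomial of degree less than $T$, which gives \eqref{eq:dp}.

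Call a vector indexed by a set of servers \emph{low} if it consists of the values, at the corresponding $\alpha_i$, of a polynomial of degree less than $T$. After removing the pads, the user holds $y_i=f(\alpha_i)+e_i$, where $e$ is the error vector. Say that $w\in\cM$ \emph{explains} a set $\cN$ if $(y_i-f_w(\alpha_i))_{i\in\cN}$ is low. The true message explains every set of unaltered answers.

\begin{lemma}\label{lem:base}
There is a function $\pi$ of the values $(f_{k,t}(\alpha_i))_{t\in[1:l],\,i\in\cE}$, with $\Ex\pi\le2^{1-\sigma(n)}$, that has the following property. Condition on these values, and fix $W_k$, $e$ and a set $\cN$ with $|\cN|\ge h$. Then some $w\ne W_k$ explains $\cN$ with probability at most $\pi$.
\end{lemma}
\begin{pf}
Let $z$ be the polynomial of degree less than $h$ that interpolates $e$ on $h$ fixed members of $\cN$. If $w$ explains $\cN$, then $\Delta=W_k-w$ satisfies
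\begin{equation}\label{eq:fit}
\deg(z+f_\Delta)<T .
\end{equation}
Fix $\Delta\ne0$. Under the conditioning, $f_\Delta$ is uniform among the $2^{(h-E)n}$ polynomials of degree less than $h$ with prescribed values on $\cE$. Since $E\ge T$, at most one of them satisfies \eqref{eq:fit}. None does unless $z+f_\Delta$ is low on $\cE$. The set of $\Delta\in\cM$ meeting this last condition is either empty or a coset of
$$\cK=\{\Delta\in\cM: f_\Delta\text{ is low on }\cE\}.$$
So we can take $\pi=|\cK|\,2^{-(h-E)n}$. Without the conditioning, each nonzero $\Delta$ lies in $\cK$ with probability $2^{-(E-T)n}$. Hence
$$\Ex\pi\le2^{-(h-E)n}+2^{L-(h-T)n}\le2^{1-\sigma(n)} .$$
\end{pf}

\subsubsection{General model}
The user outputs any message that explains some set of $h$ servers. For each set, this amounts to solving a linear system over $\F_2$.

Let $\Lambda=0$, and condition on $\gamma$, the messages, $S$, $Q_\cE$ and all $N$ answers. This fixes $e$. The answers outside $\cE$ are masked by their pads, so the $f_{k,t}$ are still independent and uniform subject to their values on $\cE$. Lemma~\ref{lem:base} and a union bound give $P_e\le\binom NB2^{1-\sigma(n)}$. With Lemma~\ref{lem:leak}, this proves the upper bound in Theorem~\ref{thm:error}.

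For the upper bounds in Theorem~\ref{thm:length}, suppose that $n_0<\infty$. If the first term attains the minimum in \eqref{eq:n0}, the zero-error scheme with $n=\lceil\max\{n_0,\log N\}\rceil$ gives both \eqref{eq:gen} and \eqref{eq:rw}. Otherwise $\sigma(n_0)=\kappa$, and $\sigma$ increases with slope at least $v$. Taking
$$n=\Big\lceil\max\Big\{\log N,\ n_0+\frac1v\Big(1+\log\binom NB\Big)\Big\}\Big\rceil$$
then gives $P_e\le\epsilon$ and the upper bound in \eqref{eq:gen}.

\subsubsection{Read-write model}
We now remove the factor $\binom NB$ by appending $O(\log N)$ bits to each answer. These bits carry secret sparse parity checks. On average, the checks leave only a constant number of sets $\cN$ to which Lemma~\ref{lem:base} has to be applied.

\emph{The scheme.} Run \eqref{eq:ans} over $\F_{2^m}$, where $m\ge\log N$, with uniform $f_{k,t}$ and without pads. Call this the base scheme. The set $\cV=[1:N]\setminus\cE$ has at least $B+1$ members, none of which is jammed, and $N\ge3$. Put
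$$d=\lceil192\ln N\rceil,\qquad D=2d,\qquad M=2Bd,\qquad p=\frac1{2B}.$$
The servers share $ND+1$ further uniform bits $S'$. Let $X$ be the binary vector listing $W_{[1:K]}$, $S$ and $S'$. The base answer of Server $i$ is $\mathbf\Psi_iX$, where the binary matrix $\mathbf\Psi_i$ has $m$ rows and is determined by that server's base query. Independently of $k$ and of the polynomials, the user does the following.
\begin{enumerate}
\item Draw a family $\cG=(\cG_1,\dots,\cG_M)$ of sets of servers, called checks, by putting each server in each set independently with probability $p$. Redraw unless $\cG$ is \emph{admissible}, meaning that every server is in at most $D$ checks. At each server, reserve a different row index in $[1:D]$ for each check that contains it.
\item Draw binary matrices $\mathbf\Phi_1,\dots,\mathbf\Phi_N$, each with $D$ rows and one column per bit of $X$. They are uniform subject to the condition that the rows reserved for each check sum to zero. Set aside one row from each nonempty check. The remaining \emph{free} rows are independent and uniform. Redraw the matrices unless the free rows, restricted to the columns of $S'$, are linearly independent.
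\item For each $i$, independently draw $\mathbf C_i=[\mathbf U_i\ \mathbf V_i]$, where $\mathbf U_i$ is a uniform binary $D\times m$ matrix and $\mathbf V_i$ is a uniform invertible binary $D\times D$ matrix. Write $\mathbf c_{g,i}$ for the row of $\mathbf C_i$ reserved for check $g$.
\end{enumerate}
A draw in step 1 is rejected with probability at most $Ne^{-d/3}\le1/2$, by the Chernoff bound. A draw in step 2 is rejected with probability at most $2^{ND}/2^{ND+1}=1/2$.

Server $i$ receives its base query and the matrix $\mathbf\Gamma_i=\mathbf V_i^{-1}(\mathbf\Phi_i+\mathbf U_i\mathbf\Psi_i)$. It returns the $m+D$ bits $A_i=[\mathbf\Psi_i;\mathbf\Gamma_i]X$. Then $\mathbf C_iA_i=\mathbf\Phi_iX$, so the true answers satisfy
\begin{equation}\label{eq:check}
\sum_{i\in\cG_g}\mathbf c_{g,i}A_i=0\qquad\text{for every } g .
\end{equation}
Call $(w,\cN)$ \emph{consistent} if $w$ explains $\cN$ in the base scheme and the received answers satisfy \eqref{eq:check} for every $\cG_g\subseteq\cN$. The user outputs $w$ from a consistent pair with $|\cN|$ as large as possible.

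\emph{Privacy.} Each query is a function of the same server's base query and of randomness independent of $k$ and the polynomials. So \eqref{eq:up} is inherited. Given $\cQ$, the products of the free rows with $X$ are uniform and independent of $(W_{[1:K]},S)$, by step 2. Together with the base answers, they determine all the answers. So \eqref{eq:dp} is inherited as well.

\begin{lemma}\label{lem:sparse}
In the read-write model with $\Lambda=0$, this scheme has $P_e\le16\cdot2^{-\sigma(m)}$.
\end{lemma}
\begin{pf}
We analyze the experiment without the redrawing in step 2. Restoring it multiplies the error probability by at most $2$.

\emph{What the jammer knows.} Call check $g$ \emph{exposed} if $\cG_g\subseteq\cE$, and \emph{hidden} otherwise. Let $\cG^0$ record the indices and members of the exposed checks. Let $\Xi$ consist of $\gamma$, $X$, $\cG^0$, the base queries on $\cE$, $\mathbf\Gamma_\cE$, and the rows $\mathbf c_{g,i}$ of the exposed checks. Since $\cB\subseteq\cE$, the variable $\Xi$ determines all the differences $\widetilde A_i-A_i$.

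Fix an admissible $\cG$ and all the polynomials. Every hidden check has a row outside $\cE$, so $\mathbf\Phi_\cE$ is uniform subject to the conditions of the exposed checks alone. For fixed $\mathbf C_i$, the map $\mathbf\Phi_i\mapsto\mathbf\Gamma_i$ is a bijection. Thus $(\mathbf C_\cE,\mathbf\Gamma_\cE)$ is uniform over the tuples in which every $\mathbf V_i$ is invertible and
$$\sum_{i\in\cG_g}\mathbf c_{g,i}[\mathbf\Psi_i;\mathbf\Gamma_i]=0\qquad\text{for every exposed } g .$$
These equations involve only the exposed rows of the $\mathbf C_i$. Moreover, all choices of exposed rows of $\mathbf C_i$ with linearly independent $\mathbf V_i$-parts have equally many completions. We obtain two facts.
\begin{itemize}
\item[(a)] Given $\cG$ and the polynomials, the law of $\Xi$ depends only on $\cG^0$ and the base queries on $\cE$. In particular, given $(\cG,\Xi)$, the $f_{k,t}$ are independent and uniform subject to their values on $\cE$.
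\item[(b)] Given $\cG$, $\Xi$ and the polynomials, the matrices $\mathbf C_i$, $i\in\cE$, are independent uniform completions of their exposed rows, subject to $\mathbf V_i$ being invertible.
\end{itemize}

\emph{One candidate set.} Let $\cF\subseteq\cE$ be the set of answers that were actually changed, and let $a=|\cF|\le B$. The pair $(W_k,[1:N]\setminus\cF)$ is consistent, and consistency passes to subsets. So an error requires a consistent pair $(w,\cN)$ with $w\ne W_k$ and $|\cN|=N-a$.

Fix such a set $\cN$. Call a check \emph{useful} if it lies in $\cN$, contains exactly one member of $\cF$, and meets $\cV$. Useful checks are hidden. Let $\xi(\cN)$ be their number. A useful check $g$ with changed member $i$ is satisfied only if $\mathbf c_{g,i}(\widetilde A_i-A_i)=0$.

Reveal these rows one at a time. By (b), each is uniform on the complement of a subspace, namely the rows whose $\mathbf V_i$-part is spanned by those already known. Exactly half of all rows, and at least half of any subspace, are orthogonal to the nonzero vector $\widetilde A_i-A_i$. So each revealed row is orthogonal to it with conditional probability at most $1/2$. This holds for every value of the polynomials. By (a) and Lemma~\ref{lem:base},
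\begin{equation}\label{eq:cond}
\Pr(\text{error}\mid\cG,\Xi)\le\pi\sum_{|\cN|=N-a}2^{-\xi(\cN)} .
\end{equation}

\emph{Counting the sets.} Put $\cO=[1:N]\setminus\cN$ and
$$j_1=|\cF\setminus\cO|,\qquad j_2=|\cV\setminus\cO|,\qquad t=\min\{j_1,j_2\}.$$
Since $|\cO|=|\cF|$, we have $|\cO\setminus\cF|=j_1$. As $\cV$ is disjoint from $\cF$, this gives
\begin{equation}\label{eq:j}
j_1+j_2\ge|\cV|\ge B+1 .
\end{equation}
In particular $j_2\ge1$, so $t=0$ only for $\cO=\cF$. If $j_1=t$, then $\cO$ arises from $\cF$ by deleting $t$ elements and adding $t$. If $j_2=t$, it arises from $\cV$ by deleting $t$ elements and adding $a-|\cV|+t<t$. So at most $2N^{2t}$ sets have a given value $t\ge1$.

Let $t\ge1$ and $j_2'=\min\{j_2,B\}$. By \eqref{eq:j}, $j_1j_2'\ge tB/2$. Also $(1-p)^x\ge1/2$ for $0\le x\le B$, and $1-(1-p)^{j_2}\ge j_2'p(1-p)^{j_2'-1}$. Hence a freshly drawn check is useful with probability
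\begin{equation}\label{eq:useful}
(1-p)^a\cdot j_1p(1-p)^{j_1-1}\cdot\big(1-(1-p)^{j_2}\big)\ge\frac{j_1j_2'p^2}{8}\ge\frac t{64B}.
\end{equation}

\emph{Averaging.} Each admissible $\cG$ has at most twice the probability that it has in a single draw of step 1. At the cost of another factor $2$, we may therefore average the right side of \eqref{eq:cond} with the single-draw weights. By (a), we can first sum over the hidden checks with $\cG^0$ and $\Xi$ fixed. Including inadmissible families only increases this sum.

Let $\theta=1-(1-p)^{|\cV|}>1/3$ be the probability that a check is hidden, and let $M'$ be the number of hidden checks. Given $\cG^0$, the hidden checks are independent. By \eqref{eq:useful}, each is useful with probability at least $t/(64B\theta)$. So the sum in \eqref{eq:cond} has conditional mean at most
$$1+\sum_{t=1}^B2N^{2t}\Big(1-\frac t{128B\theta}\Big)^{M'} .$$
This depends only on $M'$, which is binomial with parameters $(M,\theta)$ and independent of $\pi$. Its mean is
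$$1+\sum_{t=1}^B2N^{2t}\Big(1-\frac t{128B}\Big)^{M}\le1+\sum_{t\ge1}2N^{2t}e^{-td/64}\le1+\frac2{N-1}\le2 .$$
Including the two earlier factors of $2$, we get $P_e\le8\,\Ex\pi\le16\cdot2^{-\sigma(m)}$.
\end{pf}

When the second term attains the minimum in \eqref{eq:n0}, take $m=\lceil\max\{\log N,n_0+4\}\rceil$. Then $\sigma(m)\ge\kappa+4$, so Lemmas~\ref{lem:leak} and~\ref{lem:sparse} give $P_e\le\epsilon$. The answer length is $m+D\le n_0+268\log N+7$, which proves \eqref{eq:rw}. All the upper bounds carry over to Theorem~\ref{thm:pir}, since dropping a constraint keeps these schemes valid.

\section{Converse}\label{sec:con}
Consider any scheme, with any answer length $n$, that satisfies user-privacy. Assume that it also satisfies database-privacy, or else that $K\ge512Tn$. We show, in both models, that
\begin{equation}\label{eq:goal}
L>(N-T-2B)n\ \text{ and }\ P_e\le\tfrac1{32}
\quad\Longrightarrow\quad
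N-B>\max\{T,E\}\ \text{ and }\ P_e\ge2^{\Lambda-\sigma(n)-9}.
\end{equation}
This gives the lower bound in Theorem~\ref{thm:error}. It also shows that a scheme with $P_e\le\epsilon\le1/32$ either has $n\ge L/(N-T-2B)$, or has $N-B>\max\{T,E\}$ and $\sigma(n)\ge\kappa-9$. In both cases $n\ge n_0-9$. The lower bounds in Theorem~\ref{thm:pir} follow as well, because $n<n_0$ and $K\ge512Tn_0$ imply $K\ge512Tn$.

The proof first describes an ideal attack that uses information the jammer lacks. It then shows how a jammer and a spy can imitate that attack. Write $\omega=(W_{[1:K]},S)$.

\begin{lemma}\label{lem:list}
There is an index $k$ with the following property. For every $0\le c\le N$, a list of at most $\ell$ messages computed from $(\cQ,A^{[k]}_{[1:c]})$ and independent randomness contains $W_k$ with probability at most $\ell\,2^{(c-T)^+n-L}+1/32$.
\end{lemma}
\begin{pf}
Let $\cT=[1:T]$ and $I_k=I(W_k;A_\cT^{[k]},\cQ)$. The variable $\omega$ is independent of $\cQ$, and $A_\cT$ is a function of $(Q_\cT,\omega)$. So \eqref{eq:up} gives, for every $k'$,
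$$I_k=I\big(W_k;A_\cT^{[k]}\mid Q_\cT^{[k]}\big)=I\big(W_k;A_\cT^{[k']}\mid Q_\cT^{[k']}\big).$$
Under \eqref{eq:dp}, the choice $k'\ne k$ shows that $I_k=0$. In the other case, choose $k'=1$. The independence of the messages gives $\sum_kI_k\le H(A_\cT^{[1]})\le Tn$, so some $k$ has $I_k\le1/512$. By Pinsker's inequality, the joint law of $W_k$ and $(\cQ,A_\cT)$ is then within total variation distance $1/32$ of the product law.

Now take the union of the lists over all values of $A_{[1:c]\setminus\cT}$. It has at most $\ell\,2^{(c-T)^+n}$ entries, and it depends only on $(\cQ,A_\cT)$ and the independent randomness. Under the product law, it contains $W_k$ with probability at most $\ell\,2^{(c-T)^+n-L}$.
\end{pf}

Fix this $k$ and assume the hypotheses of \eqref{eq:goal}. If $N\le T+B$, the jammer can set all answers outside $[1:T]$ to zero. By Lemma~\ref{lem:list}, the user then succeeds with probability at most $17/32$. So $N>T+B$. Put
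$$\delta=L-(N-T-2B)^+n\ge1 .$$
Let $c$ be either $\max\{T,N-2B\}$ or $(N-2B)^+$. In both cases $L-(c-T)^+n=\delta$, and $j=N-B-c$ lies in $[1:B]$. Let $\cC=[1:c]$. Partition the other servers into sets $\cJ_1,\cJ_2$ of size $j$ and a set $\cR$ of size $B-j$.

For $\cJ\in\{\cJ_1,\cJ_2\}$, let $\mu$ be the conditional law of $A_\cJ$ given $(\cQ,A_\cC)$. It is a function of $(Q_{\cC\cup\cJ},A_\cC)$, so the spy knows it. The \emph{ideal attack on $\cJ$} sets $A_\cR$ to zero and replaces $A_\cJ$ by a fresh sample $Y$ from $\mu$.

\begin{lemma}\label{lem:ideal}
For one of the two choices of $\cJ$, the ideal attack causes an error with probability at least $15/64$.
\end{lemma}
\begin{pf}
Let $\omega'$ be a conditionally independent copy of $\omega$ given $(\cQ,A_\cC)$, with desired message $W_k'$ and answers $A'$. Then $A'_\cC=A_\cC$. Lemma~\ref{lem:list} gives $\Pr(W_k'=W_k)\le17/32$. Let $\widehat W$ be the user's output on the word $(A_\cC,A_{\cJ_1},A'_{\cJ_2},0_\cR)$. Then
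$$\Pr(\widehat W\ne W_k)+\Pr(\widehat W\ne W_k')\ge\frac{15}{32}.$$
The first term is the error probability of the ideal attack on $\cJ_2$. Exchanging $\omega$ and $\omega'$ preserves the joint law, so the second term is that of the ideal attack on $\cJ_1$.
\end{pf}

For each value of $c$, fix this $\cJ$ and set $\cB=\cJ\cup\cR$.

\begin{lemma}\label{lem:sim}
Let $\nu$ be a law on $\{0,1\}^{jn}$ determined by $(Q_\cE,A_\cE)$, for a set $\cE$ allowed in the model. Let $0<\beta\le1$. If $\Pr\big(\nu(Y)<\beta\mu(Y)\big)\le7/64$, then
$$P_e\ge\frac1{16}\min\{1,2^\Lambda\beta\}.$$
\end{lemma}
\begin{pf}
Using $\gamma$, the jammer and the spy draw the same $2^\Lambda$ independent samples from $\nu$. Call $y$ \emph{good} if $\nu(y)\ge\beta\mu(y)$. The spy accepts a good sample $y$ with probability $\beta\mu(y)/\nu(y)$, and rejects all other samples. It sends the index of the first accepted sample, or the first index if there is none. The jammer writes that sample on $\cJ$ and zeros on $\cR$.

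Condition on $(\cQ,\omega)$. Each sample is rejected with probability at least $1-\beta$. It equals a given good $y$ and is accepted with probability $\beta\mu(y)$. So $y$ is written with probability at least
$$\beta\mu(y)\sum_{s=0}^{2^\Lambda-1}(1-\beta)^s=\mu(y)\big(1-(1-\beta)^{2^\Lambda}\big)\ge\tfrac12\,\mu(y)\min\{1,2^\Lambda\beta\}.$$
By Lemma~\ref{lem:ideal}, the ideal attack uses a good $Y$ and causes an error with probability at least $15/64-7/64=1/8$. The claim follows.
\end{pf}

Since $P_e\le1/32$, every $\beta$ that meets the hypothesis of Lemma~\ref{lem:sim} satisfies
\begin{equation}\label{eq:beta}
\beta<1\qquad\text{and}\qquad P_e\ge2^{\Lambda-4}\beta .
\end{equation}
We apply this twice, once for each term of \eqref{eq:sigma}.

\emph{First attack: guessing the redundancy.} Take $c=\max\{T,N-2B\}$, and let $\nu$ be uniform. Nothing has to be observed, so the attack is allowed in both models. Call $y$ \emph{heavy} if $\mu(y)>2^{5-\delta}$. There are at most $2^{\delta-5}$ heavy values.

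If the $B$ answers outside $\cC\cup\cJ$ are set to zero, the user still outputs $W_k$ with probability at least $31/32$. Running that decoder with each heavy value in place of $A_\cJ$ gives a list computed from $(\cQ,A_\cC)$. The list contains $W_k$ whenever the decoder succeeds and $A_\cJ$ is heavy. By Lemma~\ref{lem:list},
$$\Pr(Y\text{ is heavy})=\Pr(A_\cJ\text{ is heavy})\le\frac1{32}+2^{\delta-5}2^{-\delta}+\frac1{32}<\frac7{64}.$$
Every other $y$ satisfies $\nu(y)\ge\beta\mu(y)$ with $\beta=\min\{1,2^{\delta-jn-5}\}$. Since $\delta-jn=L-(N-T-B)n$, \eqref{eq:beta} gives
\begin{equation}\label{eq:first}
P_e\ge2^{\Lambda+L-(N-T-B)n-9}.
\end{equation}

\emph{Second attack: guessing the unobserved answers.} Take $c=(N-2B)^+$ and $u=(N-E-B)^+$. Choose $\cU\subseteq\cC\cup\cJ$ of size $u$, inside $\cC$ if possible. The jammer observes $(\cC\cup\cJ)\setminus\cU$, which has at most $E$ members.

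This is also allowed in the read-write model. If $N\ge2B$, then $\cR$ is empty and $u\le c$, so $\cB=\cJ$ is observed. If $N<2B$, then $\cC$ is empty, and we can take $\cE=\cB$.

Let $P$ denote the law of the true answers given $\cQ$, and define
$$\nu(y)=P\big(y_{\cJ\setminus\cU}\mid A_{\cC\setminus\cU}\big)\,2^{-n|\cJ\cap\cU|}.$$
This depends only on observed queries and answers, because $\omega$ is independent of $\cQ$. By the chain rule,
$$P\big(y_{\cJ\setminus\cU}\mid A_{\cC\setminus\cU}\big)\ge P\big(A_{\cC\cap\cU},y\mid A_{\cC\setminus\cU}\big)=P\big(A_{\cC\cap\cU}\mid A_{\cC\setminus\cU}\big)\,\mu(y).$$
The variable $A_{\cC\cap\cU}$ takes at most $2^{n|\cC\cap\cU|}$ values. So the factor in front of $\mu(y)$ is below $2^{-n|\cC\cap\cU|-4}$ with probability at most $1/16$. Hence $\beta=2^{-un-4}$ meets the hypothesis of Lemma~\ref{lem:sim}. If $u=0$, then $\nu=\mu$ and $\beta=1$ meets it too, contradicting \eqref{eq:beta}. Therefore $N-B>E$ and
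\begin{equation}\label{eq:second}
P_e\ge2^{\Lambda-(N-E-B)n-8}.
\end{equation}
Together, \eqref{eq:first} and \eqref{eq:second} prove \eqref{eq:goal}.

It remains to prove the last assertion of Theorem~\ref{thm:length}. We use an argument of Kilian and Nisan for secret sharing (see \cite{BGK}). Take $T=L=1$, $E=B$, $N=2B+2$ and $\epsilon=0$, so that $n_0=1$. Fix $\cQ$, and draw two answer vectors independently, one given $W_k=0$ and one given $W_k=1$. If they differed in at most $2B$ places, constant overwrites of $B$ answers could turn both into the same word, causing an error with positive probability. So they agree in at most one place. As in Lemma~\ref{lem:list}, each single answer is independent of $W_k$ given $\cQ$. The two vectors therefore agree in each place with probability at least $2^{-n}$. Thus $N2^{-n}\le1$, that is, $n^*(0)\ge\log N$.

\section{Conclusion}
For one-round SPIR with answers of equal fixed length, a single formula describes how the download depends on the message length, the error probability and the adversary's knowledge. Beyond the zero-error rate, a leaked bit and a bit of reliability have the same price. The formula is accurate to $O(N)$ bits per answer in general, and to $O(\log N)$ bits when the adversary observes what it overwrites. We do not know whether $O(\log N)$ is possible when unobserved links can also be jammed. Our decoders, like that of \cite{WSS}, search over subsets of servers, and our queries grow with the message length, so more efficient schemes would be of interest. We have not treated unequal answer lengths, secret channels of positive rate, or non-symmetric PIR with few messages.

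\end{document}
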